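# First Nonzero Entry: A Simple Proof that Monarch Convolutions Are Causal

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive models need sequence mixers whose outputs never depend on later inputs. The main theorem of Monarch Mixer (Fu et al., 2023) gives degree conditions under which a Monarch convolution has this property. Its proof expands every product of two basis polynomials back into the basis and follows the resulting coefficients to each output. We ask whether that expansion can be avoided, and show that it can. The position of the first nonzero entry of a vector is the order of vanishing at zero of the polynomial it represents. Orders add under multiplication, and causality follows. The argument uses two elementary facts about polynomials. It proves the full theorem, for arbitrary distinct evaluation points, and also gives the exact delay of the convolution. The same idea proves the real and multivariate causality theorems of Fu et al.

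## 1 Introduction

A long convolution is usually computed by padding with zeros, applying the discrete Fourier transform (DFT), multiplying entrywise, and transforming back. Monarch Mixer [5] replaces the DFT with a Monarch matrix [3], a product of block-diagonal matrices and permutations. An arbitrary replacement lets later inputs affect earlier outputs. Fu et al. [5, Theorem 3] identify a large family of replacements for which this cannot happen.

Their proof treats the columns of the matrix as evaluations of polynomials $q_0,\dots,q_{N-1}$. Its central lemma, obtained by downward induction, writes each product $q_jq_{j'}$ as a combination of the $q_a$ with $a\ge j+j'$. Substituting these expansions and rearranging a triple sum gives a formula for every output. Causality says much less than such a formula does, which suggests a question: *can we prove it without computing the outputs?*

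**Lowest-Order Terms.** A linear map is causal when its output never starts before its input. It therefore suffices to follow one integer, the position of the first nonzero entry. Writing $\operatorname{ord}$ for this position, we show that the convolution $\mathbf f$ of a kernel $\mathbf k$ and an input $\mathbf u$ satisfies

$$\operatorname{ord}\mathbf f=\operatorname{ord}\mathbf k+\operatorname{ord}\mathbf u .$$

The proof needs no expansion lemma, induction, or rearrangement of sums.

**Highest-Order Terms.** Fu et al. also prove real and multivariate versions of their theorem, each through a further expansion lemma. Both follow from our argument when leading terms replace lowest terms.

**Summary.** Sections 2 and 3 contain the complete proof of the main theorem and use no result from [5]. The appendices treat the other two versions and give causal Monarch matrices of every order with twofold padding.

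## 2 Preliminaries

This section fixes notation and states the two facts we use. Indices start at $0$, ranges $[s:t]$ include both endpoints, and $\odot$ is the entrywise product.

**Causality and Order.** A map $\mathbf u\mapsto\mathbf y$ is *causal* if each $y_i$ is determined by the entries $u_j$ with $j\le i$.

For a vector $\mathbf v$, let $\operatorname{ord}\mathbf v$ be the index of its first nonzero entry. For a polynomial $g$, let $\operatorname{ord}g$ be the exponent of its lowest nonzero term, called its *minimum degree* in [5]. In both cases $\operatorname{ord}0=\infty$.

**Two Facts About Polynomials.**

* **(F1)** $\operatorname{ord}(gh)=\operatorname{ord}g+\operatorname{ord}h$, since lowest terms multiply.
* **(F2)** A polynomial of degree less than $N$ with $N$ distinct roots is zero.

**Monarch Convolution.** Let $N=b^2$ and $\omega=e^{2\pi\iota/N}$. Given polynomials $\ell_0,\dots,\ell_{b-1}$ and $r_0,\dots,r_{N-1}$, Fu et al. define

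$$q_j(Z)=\ell_{j\bmod b}(Z)\,r_j(Z^b),\qquad \mathbf M[i,j]=q_j(\omega^i)\qquad(0\le i,j<N).\tag{1}$$

For any invertible $N\times N$ matrix $\mathbf M$, the padded convolution of vectors $\mathbf k,\mathbf u$ of length $n$ is

$$\mathbf f=\mathbf M^{-1}\big(\mathbf M(\mathbf k,\mathbf 0_{N-n})\odot\mathbf M(\mathbf u,\mathbf 0_{N-n})\big).\tag{2}$$

## 3 Theoretical Analysis: Causality from Lowest-Order Terms

We state the theorem of Fu et al. and then prove a stronger one.

**Theorem 1** ([5, Theorem 3]). *Let $n<N/2$ and $\mathbf k\in\mathbb R^n$. In (1), suppose that $\operatorname{ord}\ell_m=m$ and $\operatorname{ord}r_j=\lfloor j/b\rfloor$ for all $m$ and $j$. Suppose also that $\deg q_j<N$ for all $j$, and that $\deg q_j<N/2$ for $j<N/2$. Then the map $\mathbf u\mapsto\mathbf f[0:n-1]$ on $\mathbb R^n$ given by (2) is causal.*

**Theorem 2.** *Let $1\le n\le N$, and let $x_0,\dots,x_{N-1}\in\mathbb C$ be distinct. Let $q_0,\dots,q_{N-1}$ be any polynomials of degree less than $N$ such that $\operatorname{ord}q_j=j$ for all $j$ and $\deg q_j<N/2$ for $j<n$. Then the matrix $\mathbf M[i,j]=q_j(x_i)$ is invertible, and for all $\mathbf k,\mathbf u\in\mathbb C^n$ the vector (2) satisfies*

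$$\operatorname{ord}\mathbf f=\operatorname{ord}\mathbf k+\operatorname{ord}\mathbf u.\tag{3}$$

*In particular, $\mathbf u\mapsto\mathbf f$ is causal.*

*Proof.* For a vector $\mathbf v$, padded with zeros to length $N$, put $v(Z)=\sum_j v_jq_j(Z)$, so that $(\mathbf M\mathbf v)_i=v(x_i)$. If $v_s$ is the first nonzero entry, then $v_sq_s$ has order $s$ and every later summand has larger order. Hence

$$\operatorname{ord}v(Z)=\operatorname{ord}\mathbf v.\tag{4}$$

If $\mathbf M\mathbf v=\mathbf 0$, then $v(Z)=0$ by (F2), and so $\mathbf v=\mathbf 0$ by (4). Thus $\mathbf M$ is invertible.

By (2), the polynomial $f(Z)-k(Z)u(Z)$ vanishes at every $x_i$. Its degree is less than $N$, because $k(Z)$ and $u(Z)$ have degree less than $N/2$. So $f(Z)=k(Z)u(Z)$ by (F2). Taking orders and using (F1) and (4) gives (3).

If two inputs agree in positions $0,\dots,i$, their difference has order greater than $i$. By linearity and (3), so does the difference of their outputs. This is causality. ∎

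*Proof of Theorem 1.* By (F1), $\operatorname{ord}q_j=(j\bmod b)+b\lfloor j/b\rfloor=j$. Apply Theorem 2 with $x_i=\omega^i$. ∎

**The Meaning of Minimum Degree.** Definition 1 of [5] does not explicitly require the lowest coefficient to be nonzero. On that reading, the hypotheses give only $\operatorname{ord}q_j\ge j$. This admits no further cases. Indeed, $\mathbf M=\mathbf V\mathbf Q$, where $\mathbf V[i,a]=x_i^a$ and $\mathbf Q[a,j]$ is the coefficient of $Z^a$ in $q_j$. The matrix $\mathbf Q$ is triangular, so the inverse in (2) exists only if every $\mathbf Q[j,j]$ is nonzero, that is, only if $\operatorname{ord}q_j=j$.

**Comparison with the Original Proof.** We keep two ideas from [5]: representing vectors by polynomials, and bounding degrees so that products do not wrap around. The table shows what becomes of the steps in [5, Appendix D.3].

| Step in [5] | Here |
|---|---|
| Identify (2) with multiplication modulo $Z^N-1$ followed by interpolation (Lemma 1, Propositions 1–2, Theorem 7) | One use of (F2) |
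| Expand each $q_jq_{j'}$ in the basis by downward induction (Lemma 2) | Not needed |
| Substitute the expansions, reorder a triple sum, and compare coefficients (Theorem 8) | Take orders, using (4) |
| Find the minimum degree of $q_j$ by reversing polynomials (Lemma 3) | One use of (F1) |

The expansion lemma, which Fu et al. identify as the main ingredient of their proof, becomes a consequence. It is the case of $f(Z)=k(Z)u(Z)$ and (3) in which $\mathbf k$ and $\mathbf u$ are standard basis vectors.

Equation (3) also says more than causality. If $\mathbf k\ne\mathbf 0$ and two inputs first differ at position $s$, then their untruncated outputs first differ at exactly $s+\operatorname{ord}\mathbf k$.

## 4 Related Work

**Causal Convolutions.** The closest work is [5], which introduced the parameterization (1) and contains the only earlier proof of Theorem 1 that we know. For the monomial basis $q_j=Z^j$, the theorem is the classical correctness of zero-padded FFT convolution. Polynomial accounts of that case appear in [8] and [6, Appendix C]. In that case vector entries are monomial coefficients, so the change of basis handled by (4) does not arise.

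**Orders in Systems Theory.** Describing causality through orders is an old idea. Hammer and Heymann [7, Section 2] call a time-invariant linear map on Laurent series causal when it does not decrease order. Equation (4) is the standard observation that the lowest term of a sum survives when the summands have distinct orders. It is similar in spirit to their predictable order property and to Forney's predictable degree property [4]. Our contribution is to use these ideas in place of the expansion argument for Monarch convolutions, which need not be time-invariant.

**Polynomial Transforms.** Püschel and Moura [9] study matrices $[q_j(x_i)]$ systematically and derive fast algorithms from compositions of polynomials. Their work generalizes the Cooley–Tukey FFT [1] and builds on Chebyshev methods such as those of Steidl and Tasche [10]. The factorization in Appendix B is an instance of this method. Appendix A uses the standard multiplicativity of leading monomials [2, Chapter 2].

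## 5 Discussion and Conclusion

The two hypotheses of the Monarch causality theorem have separate roles. The maximum degrees make the convolution an exact product of polynomials. The minimum degrees make the starting position of a vector visible in its polynomial. The block structure and the roots of unity matter only for speed, which leaves room for the other constructions in Appendix B.

All of our statements concern exact arithmetic. We have not studied the numerical conditioning of these matrices or their quality in trained models.

## References

[1] J. W. Cooley and J. W. Tukey. An algorithm for the machine calculation of complex Fourier series. *Math. Comp.* 19:297–301, 1965.

[2] D. Cox, J. Little, and D. O'Shea. *Ideals, Varieties, and Algorithms.* Springer, 4th edition, 2015.

[3] T. Dao, B. Chen, N. Sohoni, A. Desai, M. Poli, J. Grogan, A. Liu, A. Rao, A. Rudra, and C. Ré. Monarch: Expressive structured matrices for efficient and accurate training. *ICML*, 2022.

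[4] G. D. Forney, Jr. Minimal bases of rational vector spaces, with applications to multivariable linear systems. *SIAM J. Control* 13:493–520, 1975.

[5] D. Y. Fu, S. Arora, J. Grogan, I. Johnson, S. Eyuboglu, A. W. Thomas, B. Spector, M. Poli, A. Rudra, and C. Ré. Monarch Mixer: A simple sub-quadratic GEMM-based architecture. *NeurIPS*, 2023. Numbering follows arXiv:2310.12109.

[6] B. Gan, T. Zhang, Y. Li, J. Huang, W. Shi, Y. Ding, and T. Yu. Caracal: Causal architecture via spectral mixing. arXiv:2605.00292, 2026.

[7] J. Hammer and M. Heymann. Causal factorization and linear feedback. *SIAM J. Control Optim.* 19:445–468, 1981.

[8] Hazy Research. Long convolutions for GPT-like models: Polynomials, fast Fourier transforms and causality. Blog post, December 11, 2023.

[9] M. Püschel and J. M. F. Moura. Algebraic signal processing theory: Cooley–Tukey type algorithms for DCTs and DSTs. arXiv:cs/0702025, 2007.

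[10] G. Steidl and M. Tasche. A polynomial approach to fast algorithms for discrete Fourier-cosine and Fourier-sine transforms. *Math. Comp.* 56:281–296, 1991.

## Appendix

Appendix A proves the real and multivariate causality theorems of [5]. Appendix B constructs causal Monarch matrices with any number of factors. Neither is needed for Theorem 1.

### A Real and Multivariate Convolutions

**Notation.** Write $[D]=\{0,\dots,D-1\}$ and $\mathbf 1=(1,\dots,1)$. Order integer tuples lexicographically by $\preceq$, and let $\operatorname{ord}\mathbf v$ be the first index at which an array $\mathbf v$ is nonzero. For $\mathbf u$ indexed by $[h]^d$, let $\operatorname{Pad}(\mathbf u)$ be the array indexed by $[D]^d$ with $u_{\mathbf j}$ at position $\mathbf j+(D-h)\mathbf 1$ and zeros elsewhere.

**Theorem 3.** *Let $S\subset\mathbb R$ have $D$ elements, and let $h\ge1$ satisfy $\delta:=D+1-2h\ge0$. For $\mathbf j\in[D]^d$, let $q_{\mathbf j}(X_0,\dots,X_{d-1})$ have degree at most $D-1-j_a$ in each $X_a$, with a nonzero coefficient on $\prod_aX_a^{D-1-j_a}$. Then the matrix $\mathbf M[\mathbf x,\mathbf j]=q_{\mathbf j}(\mathbf x)$, with rows indexed by $S^d$, is invertible. For nonzero $\mathbf k,\mathbf u$ indexed by $[h]^d$, the array*

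$$\mathbf f=\mathbf M^{-1}\big(\mathbf M\operatorname{Pad}(\mathbf k)\odot\mathbf M\operatorname{Pad}(\mathbf u)\big)$$

*satisfies $\operatorname{ord}\mathbf f=\operatorname{ord}\mathbf k+\operatorname{ord}\mathbf u+\delta\mathbf 1$. Hence, for every $\mathbf k$, the entry $f_{\mathbf m}$ depends only on the $u_{\mathbf j}$ with $\mathbf j+\delta\mathbf 1\preceq\mathbf m$.*

*Proof.* Let $\operatorname{lead}g$ be the lexicographically largest exponent in a nonzero polynomial $g$. It is additive under multiplication. Put $v(\mathbf X)=\sum_{\mathbf j}v_{\mathbf j}q_{\mathbf j}(\mathbf X)$. The exponents $\operatorname{lead}q_{\mathbf j}=(D-1)\mathbf 1-\mathbf j$ strictly decrease as $\mathbf j$ increases, so

$$\operatorname{lead}v(\mathbf X)=(D-1)\mathbf 1-\operatorname{ord}\mathbf v\qquad(\mathbf v\ne\mathbf 0).$$

By (F2), applied to one variable at a time, a polynomial of degree less than $D$ in each variable that vanishes on $S^d$ is zero. Thus $\mathbf M$ is invertible.

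Let $k(\mathbf X)$ and $u(\mathbf X)$ be the polynomials of the padded arrays. They have degree at most $h-1$ in each variable, and $2h-2<D$. Since $f(\mathbf X)$ and $k(\mathbf X)u(\mathbf X)$ agree on $S^d$, they are equal. Comparing leading exponents gives

$$(D-1)\mathbf 1-\operatorname{ord}\mathbf f=2(h-1)\mathbf 1-\operatorname{ord}\mathbf k-\operatorname{ord}\mathbf u,$$

which is the claimed identity. The last assertion is trivial for $\mathbf k=\mathbf 0$. Otherwise it follows by applying the identity to each standard basis array $\mathbf u$ and using linearity. ∎

Take $S$ to be the roots of the Chebyshev polynomial $T_D$.

* The choice $d=1$, $D=N$, $h=\lfloor N/2\rfloor$ gives [5, Theorem 13].
* The choice $d=p$, $D=N^{1/p}$, $h=\lfloor D/2\rfloor$ gives [5, Theorem 17], with the padding and the lexicographic notion of causality used in its proof.

In both cases shorter inputs are extended by zeros. As in Section 3, the existence of $\mathbf M^{-1}$ in those statements forces the leading coefficients to be nonzero.

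### B Causal Monarch Matrices with Block Size $\sqrt[p]{N}$

Fu et al. ask whether causal Monarch maps of order $p>2$ can use padding by a factor of $2$ instead of $2^p$, and whether they can have $N^{1+1/p}$ parameters, up to constants [5, Appendix D]. They also leave open the fast inversion of their real matrices [5, Appendix D.5]. We obtain all three by extending their univariate constructions. The resulting families differ from the tensor-product family of their Theorem 17.

#### B.1 Notation

Let $N=b^p$ with $b,p\ge2$, and write $i=\sum_a i_ab^a$ and $j=\sum_aj_ab^a$ in base $b$. A *Monarch matrix of order $p$* is a product of $p$ block-diagonal matrices with $b\times b$ blocks, interleaved with permutations of the digits of the index.

Let $\phi$ be a polynomial of degree $b$, and let $\phi_a$ be its $a$th iterate, with $\phi_0(Z)=Z$. We use a tree of points in which the children $x(i_0,\dots,i_c)$, for $i_c\in[b]$, are $b$ distinct preimages of $x(i_0,\dots,i_{c-1})$ under $\phi$. The leaves $x_i=x(i_0,\dots,i_{p-1})$ are then distinct. We need two such trees.

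* **Complex tree.** Take $\phi=Z^b$, root $1$, and $x(i_0,\dots,i_c)=\exp\big(2\pi\iota(i_0+\dots+i_cb^c)/b^{c+1}\big)$. The leaves are $x_i=\omega^i$.
* **Real tree.** Take $\phi=T_b$ and root $0$. Since $T_b(\cos\theta)=\cos b\theta$, every point of $(-1,1)$ has $b$ distinct preimages in $(-1,1)$. The leaves are the roots of $\phi_p=T_N$.

Choose a polynomial $g_{j_0\dots j_a}$ of degree less than $b$ for each digit string $j_0\dots j_a$ with $0\le a<p$, and set

$$q_j(Z)=\prod_{a=0}^{p-1}g_{j_0\dots j_a}\big(\phi_a(Z)\big),\qquad\mathbf M[i,j]=q_j(x_i).\tag{5}$$

#### B.2 Factorization and Causality

**Lemma 1.** *The matrix in (5) is a Monarch matrix of order $p$.*

*Proof.* We have

$$\mathbf M[i,j]=\prod_{a=0}^{p-1} g_{j_0\dots j_a}\big(x(i_0,\dots,i_{p-1-a})\big).$$

Compute $\sum_j\mathbf M[i,j]v_j$ in steps $a=p-1,\dots,0$, where step $a$ multiplies by the $a$th factor and sums over $j_a$. This is valid because the remaining factors do not involve $j_a$.

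Before step $a$, the partial sums are indexed by the $p$ digits $(j_0,\dots,j_a;\,i_0,\dots,i_{p-2-a})$. The step replaces $j_a$ by $i_{p-1-a}$ and fixes the other $p-1$ digits. Up to a permutation of digits, it is therefore block diagonal with $b\times b$ blocks. ∎

**Theorem 4.** *Let $1\le n\le N/2$, and let $\mathbf M$ be as in (5).*

1. *Use the complex tree, with $b$ even. Suppose that $\operatorname{ord}g_{j_0\dots j_a}=j_a$ for all digit strings, and that $\deg g_{j_0\dots j_{p-1}}<b/2$ whenever $j_{p-1}<b/2$. Then $\mathbf M$ is invertible and (2) is causal in $\mathbf u$.*

2. *Use the real tree and real polynomials with $\deg g_{j_0\dots j_a}=b-1-j_a$. Then $\mathbf M$ is real and invertible. With $\delta=N+1-2n$, the following map is causal:*

$$\mathbf u\mapsto\Big(\mathbf M^{-1}\big(\mathbf M(\mathbf 0_{N-n},\mathbf k)\odot\mathbf M(\mathbf 0_{N-n},\mathbf u)\big)\Big)[\delta:\delta+n-1].$$

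*Each family has $\Theta(N^{1+1/p})$ parameters. Given the points of the tree, both $\mathbf M$ and $\mathbf M^{-1}$ can be applied in $O(pN^{1+1/p})$ arithmetic operations.*

*Proof.* In case 1, $\operatorname{ord}q_j=\sum_aj_ab^a=j$ and $\deg q_j\le\sum_a(b-1)b^a=N-1$. If $j<N/2$, then $j_{p-1}<b/2$, so

$$\deg q_j\le(b^{p-1}-1)+(b/2-1)b^{p-1}=N/2-1.$$

Theorem 2 now applies. In case 2, $\deg q_j=\sum_a(b-1-j_a)b^a=N-1-j$, so Theorem 3 applies with $d=1$, $D=N$ and $h=n$.

There are at most $2N$ polynomials $g$, each with at most $b$ coefficients. Those with $a=p-1$ have $b^{p-1}\cdot\frac b2(\frac b2+1)$ adjustable coefficients in case 1, and $b^{p-1}\cdot\frac{b(b+1)}2$ in case 2. Both counts are at least $Nb/4$. When the other polynomials are fixed, different choices of these coefficients give different bases $(q_j)$, and hence different matrices by (F2).

Finally, each of the $pN/b$ blocks in Lemma 1 is a Vandermonde matrix on $b$ distinct points times a matrix of coefficients. The latter is invertible and triangular, after reversing its columns in case 2. A block can therefore be applied in $O(b^2)$ operations. So can its inverse, by Newton interpolation followed by a triangular solve. The total cost is $O(pNb)$. ∎

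Up to the order of their rows, the invertible structured causal matrices of [5, Appendix D.5] belong to case 2 with $p=2$. Their inverses can thus be applied in $O(N^{3/2})$ operations.
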